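# On the Finite Sample Cost of Certifying Fairness under Output Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the group fairness of a private linear classifier can be certified from its training set. For output perturbation, Emelianov and Perrot (2024) give a guarantee based on angular margins, in which the dimension $p$ enters only through a finite sample term of order $\sqrt{p/n}$. We show that, at any fixed privacy level, this term is optimal up to a constant for $p$ as large as $n^{1-o(1)}$, even when every margin is far above the noise. We also show that it can be replaced by $O(\log\log n/\log n)$ in every dimension. Hence the best dimension-free term tends to zero, but more slowly than any power of $n$.

## 1 Introduction

A model that makes decisions about people is often required to be both fair and private. Privacy is a property of the training algorithm and can be established before any data is seen. Group fairness compares the performance of the model on different parts of an unknown population, so it has to be estimated. When the training set is reused for this purpose, the estimate is only as good as the available generalization bound.

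A standard way to obtain differential privacy is output perturbation, which adds noise to the weights returned by a learner of low sensitivity. For linear classifiers, Emelianov and Perrot (2024) bound the effect of this noise on group fairness using the angular margins of the non-private model. Their bound does not involve the number $p$ of parameters. However, when the margins are measured on the $n$ training examples, an additional term of order $\sqrt{p/n}$ appears.

This term looks removable. It comes from uniform convergence over all halfspaces, which uses neither the margins, nor the low sensitivity, nor privacy. Each of these is a known source of dimension-free generalization. In this paper, we determine how far the term can be improved.

**Contributions.** Let $m$ be the ratio of the noise to the sensitivity, which depends only on the privacy parameters. In Section 3, we construct a learner whose margins are all far above the noise, and yet a group that is advantaged by $\Omega(\sqrt{p/n})$ on the training set is disadvantaged by $\Omega(\sqrt{p/n})$ in the population. In Section 4, we prove a dimension-free bound that vanishes with $n$ even when $m$ is constant. In Section 5, we deduce that the best possible finite sample term $R$ satisfies, for $2\le m\le n^{1/3}$,

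$$
c\min\Big\{\sqrt{\tfrac pn},\ \frac{e^{-C\sqrt{\log n\log\log n}}}{m}\Big\}\ \le\ R\ \le\ C\min\Big\{\sqrt{\tfrac pn},\ \frac{\log(m\log n)}{m\log n}\Big\}.
$$

The two sides agree up to a constant for $p\le n^{1-o(1)}/m^2$, and up to $n^{o(1)}$ for larger $p$. We also extend the lower bound to strongly convex empirical risk minimization.

### Related Works

**Margins control the impact of privacy on fairness.** Mangold et al. (2023) bound the difference in fairness between a private model and its non-private counterpart, and pass to the population by uniform convergence. The closest work is that of Emelianov and Perrot (2024). For linear models, they remove the dimension from the first step and keep the second (their Lemma 6.3). Our results concern this second step.

**Margins, stability and privacy imply generalization.** Margin bounds for halfspaces (Larsen and Schalburg, 2025) and for private learners (Bassily et al., 2022) compare the margin with the norm of the weights, which low sensitivity does not control. Privacy alone bounds the generalization gap in terms of $(\varepsilon,\delta)$ (Bassily et al., 2016). Liu et al. (2017) use the Euclidean sensitivity: applied to a ramp loss, their Corollary 1 gives a remainder $O(1/m+1/\sqrt n)$. Uniform stability gives the same order at best (Bousquet and Elisseeff, 2002; Feldman and Vondrák, 2019; Nguyen-Cung and Nguyen, 2026), and this order is tight for general stable losses (Liu and Lu, 2020; Dewasurendra, 2026). These privacy and stability bounds do not vanish at a fixed privacy level. The lower bounds do not settle our question, since we need a gap that no training example of small margin reveals.

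**Randomized rounding gives stable decisions.** Our construction uses rounding by exponential clocks, also known as the Gumbel-max trick (see Buchbinder et al., 2013). Measuring the stability of a selection by the gap between its two best candidates is classical in privacy (Thakurta and Smith, 2013). To our knowledge, the recursive masking that turns these tools into a linear classifier of small Euclidean sensitivity is new. Our upper bound combines the localization of Liu et al. (2017) and the dataset reduction of Feldman and Vondrák (2019) with a pigeonhole argument on the spectrum of the data.

## 2 Setting and Notations

An example is $z=(x,s,y)$, where $x\in\mathbb R^p$ has last coordinate $1$, $s$ is a sensitive attribute, and $y\in\{-1,1\}$. The dataset $D$ contains $n\ge3$ independent draws from $\mathcal D$. We also write $D$ for its empirical distribution. A model $h$ with weights $\theta$ predicts $1$ if $\theta^\top x\ge0$ and $-1$ otherwise. Its *angular margin* is $\alpha(h,z)=y\,\theta^\top x/\|x\|_2$. The letters $c,C$ denote positive universal constants that may change from line to line.

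**Group fairness.** The examples are partitioned into groups $T_1,\dots,T_K$ of probabilities $\pi_k>0$. Let $\mathcal D_k$ and $D_k$ be the conditional distributions on $T_k$, and let $\mathcal A$ denote accuracy. We consider measures of the form

$$
\mathcal F_k(h,\mathcal D)=C_k^0+\sum_{k'=1}^K C_k^{k'}\mathcal A(h,\mathcal D_{k'}),
$$

whose coefficients do not depend on $h$. The empirical measure $\mathcal F_k(h,D)$ uses empirical coefficients $\widehat C_k^{k'}$. Averages over an empty group are set to zero. The lower bounds use *accuracy parity* with two groups of probability $1/2$, where $\mathcal F_1(h,\mathcal D)=\pi_2[\mathcal A(h,\mathcal D_1)-\mathcal A(h,\mathcal D_2)]$. Positive values mean that group 1 is advantaged.

**Privacy.** A deterministic learner $\mathcal M$ has sensitivity at most $\Delta$ if replacing one example moves its weights by at most $\Delta$ in Euclidean norm. We write $h=\mathcal M(D)$. The private model $h^{\rm priv}$ has weights

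$$
\theta+\sigma\xi,\qquad \xi\sim\mathcal N(0,\mathbf I_p),\qquad \sigma=m\Delta .
$$

For $\varepsilon<1$, the choice $m=\sqrt{2\log(1.25/\delta)}/\varepsilon$ gives $(\varepsilon,\delta)$-differential privacy (Dwork and Roth, 2014). We assume throughout that $m\ge2$.

**Margin certificates.** Let $\mathcal E_k=\mathbf E_\xi[\mathcal F_k(h^{\rm priv},D)]$. Let $\alpha_{\min}\le\alpha_{\max}$ be the angular margins of $h$ at two independent draws from $D_{k'}$, and let $\Phi$ be the standard normal CDF. Define

$$
\mathcal V_{\mathcal A}(D_{k'})=\mathbf E\big[\Phi(\alpha_{\min}/\sigma)\,\Phi(-\alpha_{\max}/\sigma)\big],\qquad
\mathcal V_k=\Big(\sum_{k'=1}^K|\widehat C_k^{k'}|\sqrt{\mathcal V_{\mathcal A}(D_{k'})}\Big)^2 .
$$

**Lemma 2.1** (Emelianov and Perrot, 2024, Lemma 5.2). *For every $D$, the variance of $\mathcal F_k(h^{\rm priv},D)$ over $\xi$ is at most $\mathcal V_k$.*

For accuracy parity with two balanced groups, their Lemma 6.3 states that, with probability $1-\kappa$ over $D$ and $1-\zeta$ over $\xi$,

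$$
|\mathcal F_1(h^{\rm priv},\mathcal D)-\mathcal E_1|\le\sqrt{\mathcal V_1/\zeta}+O\Big(\sqrt{\tfrac{p+\log(1/\kappa)}{n}}\Big).\tag{1}
$$

We call the last summand the *finite sample term*.

## 3 Overfitting of Private Models with Large Margins

Our first result is a learner of low sensitivity that overfits while keeping every example far from its decision boundary. Let

$$
\psi(t)=\exp\big(C_0\sqrt{\log t\,\log\log t}\big)=t^{o(1)},
$$

where $C_0\ge1$ is a sufficiently large universal constant. Let $p_0$ be another such constant. All proofs are given in Appendix A.

**Theorem 3.1** (Overfitting with large margins). *For all $p_0\le p\le n$, there are a distribution $\mathcal D$ with two balanced groups and at most $p$ distinct feature vectors, a number $\Delta>0$, and a learner of sensitivity at most $\Delta$ such that the following holds for accuracy parity with probability at least $0.99$ over $D$.*

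1. *Every $z$ in the support of $\mathcal D$ satisfies $|\alpha(h,z)|\ge\Delta\sqrt{n/p}\,/\,\psi(p)$.*
2. *We have $\mathcal F_1(h,D)\ge c\sqrt{p/n}$ and $\mathcal F_1(h,\mathcal D)\le-c\sqrt{p/n}$.*

By the first property, replacing fewer than $\sqrt{n/p}/\psi(p)$ training examples changes no prediction on the support. The second shows that the training set nevertheless points to the wrong disadvantaged group.

Informally, the construction starts from $d\approx p$ feature vectors with random labels. A majority vote on each of them overfits by $\sqrt{d/n}$. Low sensitivity forces each score to cross zero gradually, so votes close to a tie have small margins and are detected by $\mathcal V_1$. We hide these votes with *masks*, which are additional weights that force a positive prediction. A mask must itself be switched on gradually, which creates new small margins. We therefore choose the masks jointly in blocks of size $q$, so that a whole block is rarely in transition, and hide the blocks in transition with a second layer of masks. After $H=\log d/\log q$ layers only one block remains. The sensitivity is multiplied by $q(\log d)^{O(H)}$, which is $d^{o(1)}$ for the best $q$.

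The next corollary transfers the example to the private model.

**Corollary 3.2** (Lower bound for output perturbation). *In Theorem 3.1, assume that $\sqrt{n/p}\ge m\,\psi(n)^2$. With probability at least $0.98$ over $D$ and $\xi$,*

$$
\mathcal E_1-\mathcal F_1(h^{\rm priv},\mathcal D)\ge c\sqrt{p/n}\qquad\text{and}\qquad\mathcal V_1\le4e^{-(\log n)^2/2}.
$$

In this range, the finite sample term in (1) cannot be improved by more than a constant, even if $\sqrt{\mathcal V_1}$ is multiplied by any fixed power of $n$. For constant $m$, the largest admissible $p$ gives a gap of $n^{-o(1)}$. The next section shows that the gap cannot be made constant.

## 4 Dimension-Free Generalization of Private Models

Our second result holds for every learner and every dimension. Define

$$
\omega(\kappa)=\frac1{\sqrt\kappa}\left(\frac{\log\big((m\log n)/\kappa\big)}{m\log n}+\frac1{\sqrt n}\right).
$$

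We start with the accuracy of the non-private model.

**Theorem 4.1** (Dimension-free margin bound). *Let $\mathcal M$ have sensitivity at most $\Delta$. For each group $k$ and each $\kappa\in(0,1)$, with probability at least $1-\kappa$ over $D$,*

$$
|\mathcal A(h,\mathcal D_k)-\mathcal A(h,D_k)|\le\mathbf P_{Z\sim D_k}\big[|\alpha(h,Z)|\le\sigma\big]+C\,\omega(\kappa)/\pi_k .
$$

The theorem makes no assumption on the norm of the weights. Margins above twice the sensitivity already force the gap to vanish, whereas the bound $O(1/m+1/\sqrt n)$ stays constant.

The proof conditions on all but $r$ examples. The directions in which the data has large variance are few, and those in which it has small variance barely affect the margins. Only an intermediate band of eigenvalues matters, and its position depends on $r$. There are many disjoint bands, so one of them carries little of the variance of the data and little of the sensitivity of the learner.

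Applying the theorem for each fixed value of the noise gives a counterpart of (1).

**Theorem 4.2** (Dimension-free fairness certificate). *For $\kappa,\zeta\in(0,1)$, with probability at least $1-\kappa-\zeta$ over $D$ and $\xi$,*

$$
|\mathcal F_k(h^{\rm priv},\mathcal D)-\mathcal E_k|\le\frac{4\sqrt{\mathcal V_k}}{\zeta}+C\,\omega(\kappa/K)\sum_{k'=1}^K\frac{|\widehat C_k^{k'}|}{\pi_{k'}}+\sum_{k'=0}^K|C_k^{k'}-\widehat C_k^{k'}| .
$$

The last sum does not depend on the model, and has order $1/\sqrt n$ for accuracy parity. Compared with (1), the dependence on $\kappa$ and $\zeta$ is worse, but the bound tends to $4\sqrt{\mathcal V_k}/\zeta$ however fast $p$ grows with $n$. We now draw two consequences of our results.

## 5 Using the Bounds in Two Settings

### 5.1 The Optimal Finite Sample Term

Consider accuracy parity with two balanced groups. Let $R(n,p,m)$ be the infimum of the numbers $r\ge0$ such that, for every distribution and every learner of sensitivity at most $\Delta=\sigma/m$,

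$$
\mathbf P_{D,\xi}\Big[|\mathcal F_1(h^{\rm priv},\mathcal D)-\mathcal E_1|\le100\sqrt{\mathcal V_1}+r\Big]\ge0.9 .
$$

Any larger constant could replace $100$.

**Corollary 5.1.** *For $n$ larger than a universal constant, $p\ge p_0$ and $2\le m\le n^{1/3}$,*

$$
c\min\Big\{\sqrt{\tfrac pn},\ \frac1{m\,\psi(n)^2}\Big\}\le R(n,p,m)\le C\min\Big\{\sqrt{\tfrac pn},\ \frac{\log(m\log n)}{m\log n}\Big\}.
$$

For example, a constant $\varepsilon$ and $\delta=1/n^2$ give $m=\Theta(\sqrt{\log n})$. Then $\sup_pR(n,p,m)$ tends to zero, and it is not $O(n^{-a})$ for any $a>0$.

### 5.2 Regularized Empirical Risk Minimization

Output perturbation is usually applied to a learner of the form

$$
\mathcal M(D)=\arg\min_\theta\ \sum_{i=1}^n\ell(\theta,z_i)+\Omega(\theta),\tag{2}
$$

where, after normalization, $\ell$ is convex and $1$-Lipschitz and $\Omega$ is $1$-strongly convex. The noise is calibrated to the standard bound $\Delta=2$ (Chaudhuri et al., 2011). These assumptions do not restore a polynomial dimension-free rate.

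**Theorem 5.2.** *Theorem 3.1 holds for a learner of the form (2), with a linear loss and $\Delta=2$, if $\sqrt{n/p}$ is replaced by $(n/p)^{1/4}$ in its first property. The conclusion of Corollary 3.2 holds for this learner when $(n/p)^{1/4}\ge m\,\psi(n)^2$.*

When $m=n^{o(1)}$, the term $\sqrt{p/n}$ is therefore still necessary up to $p=n^{1-o(1)}$.

## 6 Conclusion and Discussion

We determined the optimal finite sample term of margin certificates for output perturbation, up to a constant for $p\le n^{1-o(1)}/m^2$ and up to a factor $n^{o(1)}$ beyond. Large angular margins ensure that the noise has almost no effect on fairness. In the worst case, they do very little to make the training set a reliable measure of that fairness.

**Limitations and perspectives.** For constant $m$, we leave open the exact dimension-free rate between $e^{-O(\sqrt{\log n\log\log n})}$ and $O(\log\log n/\log n)$. The learners in our lower bounds are designed for the purpose. In particular, Theorem 5.2 uses a special regularizer and a loss that is not a function of the margin, so $\ell_2$-regularized logistic regression may have a faster rate. Finally, the lower bounds concern reuse of the training set and do not apply to an audit on fresh data.

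## A Proofs

### A.1 Technical Lemmas

We use four standard facts.

**(F1)** For a square-integrable, vector-valued function $f$ of independent variables, $\mathbf E\|f-\mathbf Ef\|_2^2\le\frac12\sum_i\mathbf E\|f-f^{(i)}\|_2^2$, where $f^{(i)}$ resamples the $i$-th variable. This is the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), applied to each coordinate.

**(F2)** The mean of $r$ values drawn without replacement from a list of numbers in $[0,1]$ exceeds the mean of the list by more than $\sqrt{\log(1/\kappa)/(2r)}$ with probability at most $\kappa$ (Hoeffding, 1963).

**(F3)** Let $f_b(z)=\phi_z(b^\top\chi(z))$, where $\chi$ is a fixed feature map and each $\phi_z:\mathbb R\to[0,1]$ is $L$-Lipschitz. For i.i.d. $z_1,\dots,z_r$, with probability at least $1-\kappa$,

$$
\sup_{\|b\|_2\le\rho}\Big(\mathbf Ef_b-\frac1r\sum_if_b(z_i)\Big)\le2L\rho\sqrt{\frac{\mathbf E\|\chi\|_2^2}{r}}+\sqrt{\frac{\log(1/\kappa)}{2r}} .
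$$

This follows from symmetrization, contraction and McDiarmid's inequality (Shalev-Shwartz and Ben-David, 2014, Chapter 26).

**(F4)** A Euclidean ball of radius $\rho$ in dimension $d$ has a $g$-net of size at most $(1+2\rho/g)^d$.

The first lemma describes how a block of masks is chosen. Let $(E_B)_{B\in\{0,1\}^q}$ be independent exponential variables of mean $1$. For $a\in\mathbb R^q$, set $S_B(a)=a^\top B-\log E_B$. Let $B(a)$ be the maximizer, with ties broken in a fixed order, and let $G(a)$ be the difference between the two largest values. For $\tau>0$, put

$$
o(a)=\min\{1,G(a)/\tau\}\,B(a).
$$

**Lemma A.1** (Rounding).

1. *For fixed $a$, we have $\mathbf P[B(a)_j=1]=1/(1+e^{-a_j})$, and $\mathbf P[G(a)<t]\le t$ for all $t>0$.*
2. *For every realization of $(E_B)$ and all $a,a'$,*
$$
|G(a)-G(a')|\le\|a-a'\|_1,\qquad\|o(a)-o(a')\|_1\le\frac q\tau\|a-a'\|_1 .
$$

*Proof.* Let $\mu$ be the product distribution with $\mu_B\propto e^{a^\top B}$. The variables $e^{-S_B(a)}$ are independent exponentials of rates $e^{a^\top B}$. Hence, for $t\ge0$,

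$$
\mathbf P\big[S_B(a)\ge S_{B'}(a)+t\ \text{ for all }B'\ne B\big]=\frac{e^{-t}\mu_B}{e^{-t}\mu_B+1-\mu_B}\ge e^{-t}\mu_B .
$$

Taking $t=0$ shows that $B(a)$ has law $\mu$. Summing over $B$ gives $\mathbf P[G(a)\ge t]\ge e^{-t}\ge1-t$.

For the second part, write $B=B(a)$ and $B'=B(a')$. If $B=B'$, then at both points $G=\min_{B''\ne B}(S_B-S_{B''})$. This function is $1$-Lipschitz in the $\ell_1$ norm, and both bounds follow. If $B\ne B'$, then

$$
G(a)+G(a')\le S_B(a)-S_{B'}(a)+S_{B'}(a')-S_B(a')=(a-a')^\top(B-B')\le\|a-a'\|_1 .
$$

Both bounds follow again, since $G\ge0$ and $\|o\|_1\le qG/\tau$. ∎

The second lemma shows that the variance term controls the mass near the boundary of the private model.

**Lemma A.2.** *For every $D$, $\ \mathbf E_\xi\,\mathbf P_{Z\sim D_k}[|\alpha(h^{\rm priv},Z)|\le\sigma]\le3\sqrt{\mathcal V_{\mathcal A}(D_k)}$.*

*Proof.* Let $a=\alpha(h,Z)/\sigma$ with $Z\sim D_k$. The left side equals $\mathbf E[\Phi(a+1)-\Phi(a-1)]$. For an independent standard normal variable $G$, define

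$$
Y=\mathbf P[G\le a\mid G],\qquad U=e^{-G-1/2}-e^{G-1/2}.
$$

For fixed $a\le a'$, the covariance of $\mathbf 1[G\le a]$ and $\mathbf 1[G\le a']$ is $\Phi(a)\Phi(-a')$. Thus $\operatorname{Var}Y=\mathcal V_{\mathcal A}(D_k)$. Shifting the Gaussian density gives $\mathbf E[YU]=\mathbf E[\Phi(a+1)-\Phi(a-1)]$. Since $\mathbf EU=0$ and $\mathbf EU^2=2e-2/e<9$, the Cauchy–Schwarz inequality concludes. ∎

### A.2 Proof of Theorem 3.1

Set

$$
d=\lfloor p/7\rfloor,\quad H=\Big\lceil\sqrt{\tfrac{\log d}{\log\log d}}\Big\rceil,\quad q=\lceil d^{1/H}\rceil,\quad\tau=\frac{10^{-5}}H,\quad\Lambda=\log\frac d\tau,\quad\eta=\frac1{64}\sqrt{\frac dn}.
$$

We write $\operatorname{clip}$ for the projection onto $[-1,1]$.

**The distribution.** Start with leaves $1,\dots,d$ at height $0$. Repeatedly give a common parent to each consecutive block of $q$ nodes, the last block being possibly smaller. There are $\lceil d/q^l\rceil$ nodes at height $l$, so there is a single root at height $H$. There are at most $2d+H\le3d$ other nodes. The *path* of a leaf consists of the leaf and its ancestors other than the root.

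We use one *vote* coordinate per leaf, one *mask* coordinate per non-root node, one coordinate for group 2, and the bias coordinate. At least $d$ coordinates remain unused. For a leaf $j$, the vector $x_j$ equals $1$ on its vote coordinate, on the mask coordinates of its path, and on the bias. The vector $x_0$ equals $1$ on the group 2 coordinate and on the bias. All other entries are zero, so all these vectors have norm at most $\sqrt{H+2}$.

In group 1, the feature vector is uniform on $\{x_1,\dots,x_d\}$ and the label is an independent uniform sign. In group 2, the feature vector is $x_0$ and the label is $1$ with probability $1/2+\eta$.

**The learner.** For an arbitrary dataset and $j=1,\dots,d$, let

$$
N_j=\sum_{i:\,x\text{-part of }z_i\,=\,x_j}y_i,\qquad\nu_j=N_j\sqrt{d/n}.
$$

Replacing one example changes $N$ by at most $2$ in the $\ell_1$ norm.

We use auxiliary variables, independent of one another and of $D$, which will be fixed at the end of the proof. Each leaf has a variable $U_j$ uniform on $[-1,1]$. Each internal node has its own exponential variables as in Lemma A.1.

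We define a *clearance* $G_v\ge0$ for every node, starting from the leaves. For a leaf, let $G_j=|\nu_j+U_j|$. For an internal node $u$, let $a^u$ be the vector indexed by its children with entries

$$
a^u_v=\Lambda\operatorname{clip}(2-G_v/\tau).
$$

Set $G_u=G(a^u)$. For each child $v$ of $u$, set $B_v=B(a^u)_v$ and $o_v=o(a^u)_v$.

The learner returns the weights $w(N)$ equal to $\operatorname{clip}((\nu_j+U_j)/\tau)$ on vote $j$, to $2o_v$ on mask $v$, to $1$ on the group 2 coordinate, and to $0$ elsewhere. Thus $w^\top x_0=1$ and

$$
w^\top x_j=\operatorname{clip}\Big(\frac{\nu_j+U_j}\tau\Big)+2\sum_{v\in\operatorname{path}(j)}o_v .\tag{3}
$$

**Sensitivity.** Fix the auxiliary variables and compare two vectors $\nu,\nu'$. Let $\delta_v$ be the sum of $|\nu_j-\nu_j'|$ over the leaves in the subtree of $v$, and let $\rho=\Lambda/\tau$. We claim that $|G_v-G_v'|\le\rho^l\delta_v$ at height $l$. This is clear for leaves. For $u$ at height $l\ge1$, the induction hypothesis gives

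$$
\|a^u-(a^u)'\|_1\le\rho\sum_{v\text{ child of }u}|G_v-G_v'|\le\rho^l\delta_u ,
$$

and Lemma A.1 proves the claim. The same lemma shows that the mask weights of the children of $u$ move by at most $2q\rho^l\delta_u/\tau$ in the $\ell_1$ norm. At each height, the numbers $\delta_u$ sum to $\|\nu-\nu'\|_1$. Adding the $H$ heights and the votes gives

$$
\|w(N)-w(N')\|_1\le L\sqrt{d/n}\,\|N-N'\|_1,\qquad L=3Hq\rho^H/\tau .\tag{4}
$$

The sensitivity is therefore at most $\Delta=2L\sqrt{d/n}$. Since $\log\rho=O(\log\log d)$, we have $\log L=O(\sqrt{\log d\log\log d})$.

**Margins.** Fix $D$ and consider the auxiliary randomness. Every node satisfies $\mathbf P[G_v<t]\le t$. For leaves, this follows from the density of $U_j$. For internal nodes, it follows from Lemma A.1, since $a^v$ is independent of the exponential variables of $v$.

The entry $a^u_v$ equals $\Lambda$ if $G_v<\tau$, and $-\Lambda$ if $G_v\ge3\tau$. As $e^{-\Lambda}=\tau/d$, every non-root node satisfies

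$$
\mathbf P[G_v<\tau,\ B_v=0]\le\tau/d,\qquad\mathbf P[B_v=1]\le3\tau+\tau/d\le4\tau .\tag{5}
$$

Let $\mathcal G$ be the event that the root, and every non-root node with $B_v=0$, has clearance at least $\tau$. A union bound gives $\mathbf P[\mathcal G^c]\le4\tau$. Call a leaf *masked* if $B_v=1$ for some $v$ on its path. On $\mathcal G$, there are two cases.

- If $j$ is masked, take the highest $v$ on its path with $B_v=1$. Its parent is the root or has $B=0$, so the parent has clearance at least $\tau$. Hence $o_v=1$. All masks are nonnegative, so (3) gives $w^\top x_j\ge1$.
- If $j$ is not masked, all masks on its path vanish and $G_j\ge\tau$. Hence $w^\top x_j=\operatorname{sign}(\nu_j+U_j)$.

On $\mathcal G$, every point of the support therefore satisfies

$$
|\alpha(h,z)|\ge\frac1{\sqrt{H+2}}=\frac{\Delta\sqrt{n/d}}{2L\sqrt{H+2}}\ge\frac{\Delta\sqrt{n/p}}{\psi(p)} .
$$

**Overfitting.** Probabilities are now over both $D$ and the auxiliary variables. Let

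$$
Q=\sum_j\nu_j\operatorname{sign}(\nu_j+U_j),\qquad W=\sum_{j\text{ masked}}|\nu_j| .
$$

Each $N_j$ is a sum of $n$ independent symmetric variables in $\{-1,0,1\}$, each nonzero with probability $1/(2d)$. Thus $\mathbf E\nu_j^2=1/2$ and $\mathbf E\nu_j^4\le d/(2n)+3/4\le5/4$. Moreover,

$$
\mathbf E[Q\mid D]=\sum_j\min\{\nu_j^2,|\nu_j|\}\ge\sum_j\big(\nu_j^2-\nu_j^4/4\big),
$$

so $\mathbf EQ\ge3d/16$. Replacing one example changes $\mathbf E[Q\mid D]$ by at most $4\sqrt{d/n}$, so (F1) bounds its variance by $8d$. Also $\mathbf E\operatorname{Var}(Q\mid D)\le d/2$. Hence $\operatorname{Var}Q\le9d$, and Chebyshev's inequality gives $\mathbf P[Q<d/8]\le2304/d$.

By (5), a leaf is masked with probability at most $4H\tau$ conditionally on $D$. Thus $\mathbf EW\le4H\tau d$ and $\mathbf P[W>d/32]\le128H\tau$.

Let $\hat y_j$ be the prediction at $x_j$, and let $n_1,n_2$ be the group sizes. If $\mathcal G$ holds, $Q\ge d/8$ and $W\le d/32$, then $\sum_j\hat y_j\nu_j\ge Q-2W\ge d/16$. Consequently,

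$$
\mathcal A(h,D_1)=\frac12+\frac{\sum_j\hat y_jN_j}{2n_1}\ge\frac12+2\eta .
$$

In group 2 the prediction is always $1$. By Chebyshev's inequality, $n_2\ge n/4$ and $\mathcal A(h,D_2)\le1/2+3\eta/2$, except with probability $4/n+2^{14}/d$. When all these events hold, $\mathcal F_1(h,D)\ge\eta/8$. The population accuracies are $1/2$ and $1/2+\eta$, so $\mathcal F_1(h,\mathcal D)=-\eta/2$.

**Fixing the auxiliary variables.** The total failure probability is at most $4\tau+128H\tau+O(1/d)$, which is below $0.01$ for $p_0$ large enough. By averaging, some realization of the auxiliary variables has failure probability at most $0.01$ over $D$. Inequality (4) holds for every realization, so this gives the required deterministic learner. ∎

### A.3 Proof of Corollary 3.2

We have $\psi(n)\ge\max\{\psi(p),\log n\}$. On the event of Theorem 3.1, it follows that $|\alpha(h,z)|\ge\sigma\log n$ on the support. Put $u=e^{-(\log n)^2/2}$.

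The noise changes any given prediction with probability at most $\Phi(-\log n)\le u$. Hence $h^{\rm priv}$ and $h$ agree on the whole support except with probability $nu\le0.01$, and $|\mathcal E_1-\mathcal F_1(h,D)|\le2u$. As $u$ is negligible compared with $1/\sqrt n$, the first claim follows.

For any two examples, either $\alpha_{\min}\le-\sigma\log n$ or $\alpha_{\max}\ge\sigma\log n$. Thus $\mathcal V_{\mathcal A}(D_k)\le u$ for both groups, and $\mathcal V_1\le4u$. ∎

### A.4 Proof of Theorem 4.1

Write $\bar x=yx/\|x\|_2$, so that $\alpha=\theta^\top\bar x$. The matrix $\Sigma=\mathbf E[\bar x\bar x^\top]$ has trace $1$. Let $\theta^{(i)}$ be the weights obtained after resampling $z_i$. For an orthogonal projection $\Pi$, define

$$
t(\Pi)=\mathbf E\|\Pi\bar x\|_2^2,\qquad e(\Pi)=\frac1{n\Delta^2}\sum_{i=1}^n\mathbf E\|\Pi(\theta-\theta^{(i)})\|_2^2 .
$$

Both quantities are additive over projections with orthogonal ranges, and both are at most $1$ at the identity. We first prove a bound for an arbitrary decomposition of the space.

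**Lemma A.3.** *Let $\Pi_1,\Pi_2,\Pi_3$ be fixed orthogonal projections that sum to $\mathbf I_p$. Let $d$ be the rank of $\Pi_1$, and let $\lambda$ be the largest eigenvalue of $\Pi_3\Sigma\Pi_3$. For any group $T$ and integer $1\le r\le n$, with probability at least $1-4\kappa$,*

$$
\mathbf P_{\mathcal D}[T,\ \alpha\le0]\le\mathbf P_D[T,\ \alpha\le\sigma]+\frac{20}m\sqrt{\frac{t(\Pi_2)e(\Pi_2)}\kappa}+\frac{200\,r\lambda}{m^2\kappa}+\sqrt{\frac{2d\log(1+10n)+2\log(1/\kappa)}r}.
$$

*Proof.* Let $I$ be a uniform subset of $\{1,\dots,n\}$ of size $r$, independent of $D$. Let $D_I$ be the corresponding subsample. Define

$$
\theta_0=\mathbf E\big[\theta\mid I,(z_i)_{i\notin I}\big],\qquad w=\theta-\theta_0,\qquad g=\sigma/10 .
$$

The sensitivity gives $\|w\|_2\le n\Delta$. Applying (F1) conditionally on $I$ and $(z_i)_{i\notin I}$, and then averaging, gives

$$
\mathbf E[\|w\|_2^2\mid I]\le r\Delta^2,\qquad\mathbf E\|\Pi_2w\|_2^2\le r\Delta^2e(\Pi_2).
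$$

We consider four events, each of probability at least $1-\kappa$.

*First event.* By Markov's inequality, $\|\Pi_2w\|_2\le\rho:=\Delta\sqrt{r\,e(\Pi_2)/\kappa}$.

*Second event.* Let

$$
X_1=\mathbf P_{\mathcal D}\big[|\bar x^\top\Pi_3w|>g\big],\qquad X_2=\mathbf P_{D_I}\big[|\bar x^\top\Pi_3w|>g+\Delta\big].
$$

A fresh example is independent of $w$, so $\mathbf EX_1\le\lambda r\Delta^2/g^2=100r\lambda/m^2$. Given $I$ and $i\in I$, the vector $w^{(i)}=\theta^{(i)}-\theta_0$ has the law of $w$ and is independent of $z_i$. Furthermore,

$$
|\bar x_i^\top\Pi_3w|\le|\bar x_i^\top\Pi_3w^{(i)}|+\Delta .
$$

Hence $\mathbf EX_2$ satisfies the same bound. By Markov's inequality, $X_1+X_2\le200r\lambda/(m^2\kappa)$.

*Third event.* Let $\mathcal C$ be a $g$-net of the ball of radius $n\Delta$ in the range of $\Pi_1$. By (F4) and $m\ge2$, we may take $|\mathcal C|\le(1+10n)^d$. Let $\phi$ equal $1$ on $(-\infty,2g]$, equal $0$ on $[3g,\infty)$, and be linear in between. Set

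$$
f_{a,b}(z)=\mathbf 1[z\in T]\;\phi\big((\theta_0+a+\Pi_2b)^\top\bar x\big).
$$

Conditionally on $I$ and $(z_i)_{i\notin I}$, the vector $\theta_0$ is fixed and $D_I$ is an i.i.d. sample. By (F3) and a union bound, all $a\in\mathcal C$ and $\|b\|_2\le\rho$ satisfy

$$
\mathbf E_{\mathcal D}f_{a,b}\le\mathbf E_{D_I}f_{a,b}+\frac{20}m\sqrt{\frac{t(\Pi_2)e(\Pi_2)}\kappa}+\sqrt{\frac{\log(|\mathcal C|/\kappa)}{2r}} .
$$

*Fourth event.* Applying (F2) conditionally on $D$,

$$
\mathbf P_{D_I}[T,\ \alpha\le\sigma]\le\mathbf P_D[T,\ \alpha\le\sigma]+\sqrt{\log(1/\kappa)/(2r)} .
$$

Suppose that the four events hold. Choose $a\in\mathcal C$ within distance $g$ of $\Pi_1w$, take $b=\Pi_2w$, and put $\tilde\theta=\theta_0+a+b$. For every example,

$$
|\alpha-\tilde\theta^\top\bar x|\le g+|\bar x^\top\Pi_3w| .
$$

If $\alpha\le0$ and $|\bar x^\top\Pi_3w|\le g$, then $\tilde\theta^\top\bar x\le2g$. If $\tilde\theta^\top\bar x<3g$ and $|\bar x^\top\Pi_3w|\le g+\Delta$, then $\alpha<5g+\Delta\le\sigma$. These two implications give

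$$
\mathbf P_{\mathcal D}[T,\ \alpha\le0]\le\mathbf E_{\mathcal D}f_{a,b}+X_1,\qquad\mathbf E_{D_I}f_{a,b}\le\mathbf P_{D_I}[T,\ \alpha\le\sigma]+X_2 .
$$

Combining the inequalities proves the stated bound. It does not involve $I$, so it holds with probability at least $1-4\kappa$ over $D$ alone. ∎

**Choice of the decomposition.** Let

$$
A=\Big\lceil\Big(\frac{m\log n}\kappa\Big)^3\Big\rceil,\qquad J=\Big\lfloor\frac{\log n}{2\log A}\Big\rfloor .
$$

Suppose that $J\ge1$. For $0\le j<J$, consider the spectral projection of $\Sigma$ on the interval $(A^{-2j-2},A^{-2j}]$. These projections have orthogonal ranges, so one of them satisfies $t+e\le2/J$, and hence $\sqrt{te}\le1/J$. Take it as $\Pi_2$. Let $\Pi_1$ and $\Pi_3$ correspond to the larger and smaller eigenvalues, and set $r=A^{2j+1}\le n$.

Since $\Sigma$ has trace $1$, we have $d\le A^{2j}$. Therefore $d/r$, $1/r$ and $r\lambda$ are all at most $1/A$. The last two terms in Lemma A.3 are then at most $C/(m\log n)$. The remaining one is at most

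$$
\frac{20}{mJ\sqrt\kappa}\le\frac{80\log A}{m\sqrt\kappa\,\log n}.
$$

If $J=0$, take $\Pi_2=\mathbf I_p$ and $r=n$. The remainder is at most $20/(m\sqrt\kappa)+\sqrt{2\log(1/\kappa)/n}$, and now $2\log A>\log n$. In both cases, with probability at least $1-4\kappa$,

$$
\mathbf P_{\mathcal D}[T,\ \alpha\le0]\le\mathbf P_D[T,\ \alpha\le\sigma]+C\omega(\kappa).\tag{6}
$$

**Conditional accuracy.** Take $T=T_k$, and let $\hat\pi_k$ be its empirical frequency. By Chebyshev's inequality, $|\hat\pi_k-\pi_k|\le\omega(\kappa)$ with probability at least $1-\kappa$. If the group is empty, this already implies the claim. Otherwise, let $\beta=\mathbf P_{D_k}[|\alpha|\le\sigma]$. Every misclassified example has $\alpha\le0$, and every example with $\alpha<-\sigma$ is misclassified. Dividing (6) by $\pi_k$ gives

$$
1-\mathcal A(h,\mathcal D_k)\le\mathbf P_{D_k}[\alpha\le\sigma]+\frac{C\omega(\kappa)}{\pi_k}\le1-\mathcal A(h,D_k)+\beta+\frac{C\omega(\kappa)}{\pi_k}.
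$$

Applying (6) to the learner $-\mathcal M$ gives in the same way

$$
\mathcal A(h,\mathcal D_k)\le\mathbf P_{D_k}[\alpha\ge-\sigma]+\frac{C\omega(\kappa)}{\pi_k}\le\mathcal A(h,D_k)+\beta+\frac{C\omega(\kappa)}{\pi_k}.
$$

The total failure probability is at most $9\kappa$. We conclude by replacing $\kappa$ with $\kappa/9$, since $\omega(\kappa/9)\le C\omega(\kappa)$. ∎

### A.5 Proof of Theorem 4.2

For fixed $\xi$, the learner $\mathcal M+\sigma\xi$ has sensitivity at most $\Delta$. We apply Theorem 4.1 to it for every group, with failure probability $\kappa/K$, and integrate over $\xi$. Let $\beta_{k'}=\mathbf P_{D_{k'}}[|\alpha(h^{\rm priv},Z)|\le\sigma]$. With probability at least $1-\kappa$,

$$
|\mathcal F_k(h^{\rm priv},\mathcal D)-\mathcal E_k|\le W+C\,\omega(\kappa/K)\sum_{k'=1}^K\frac{|\widehat C_k^{k'}|}{\pi_{k'}}+\sum_{k'=0}^K|C_k^{k'}-\widehat C_k^{k'}|,
$$

where

$$
W=|\mathcal F_k(h^{\rm priv},D)-\mathcal E_k|+\sum_{k'=1}^K|\widehat C_k^{k'}|\,\beta_{k'} .
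$$

For every $D$, Lemmas 2.1 and A.2 give $\mathbf E_\xi W\le4\sqrt{\mathcal V_k}$. By Markov's inequality, $W\le4\sqrt{\mathcal V_k}/\zeta$ with probability at least $1-\zeta$. ∎

### A.6 Proof of Corollary 5.1

**Lower bound.** Let $p'=\min\{p,\lfloor n/(m^2\psi(n)^4)\rfloor\}$. Since $m\le n^{1/3}$, we have $p'\ge p_0$ for large $n$. Apply Corollary 3.2 in dimension $p'$ and insert zero coordinates to reach dimension $p$. This gives

$$
R\ge c\sqrt{p'/n}-200e^{-(\log n)^2/4},
$$

and the second term is negligible compared with the first.

**Upper bound.** By Lemma 2.1 and Chebyshev's inequality, $|\mathcal F_1(h^{\rm priv},D)-\mathcal E_1|\le100\sqrt{\mathcal V_1}$ except with probability $10^{-4}$. With probability at least $0.99$, the group frequencies, and hence the coefficients, are within $C/\sqrt n$ of their true values. With probability at least $0.99$, the empirical accuracies of all halfspaces in both groups are within $C\sqrt{p/n}$ of their true values, by the VC bound (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). Hence $R\le C\sqrt{p/n}$.

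The other bound follows from Theorem 4.2 with $\zeta=0.04$ and $\kappa=0.05$, together with the same bound on the coefficients. The terms of order $1/\sqrt n$ are absorbed because $m\le n^{1/3}$. ∎

### A.7 Proof of Theorem 5.2

We keep the construction of Appendix A.2 and encode it in the regularizer. This is a convex interpolation argument in the spirit of Taylor et al. (2017).

Write $\theta=(a,b)$, where $a\in\mathbb R^d$ occupies $d$ of the unused coordinates, and regard $w(N)$ as a value of $b$. The possible vectors $N$ lie in the finite set $\mathcal Z=\{N\in\mathbb Z^d:\|N\|_1\le n\}$. Integer vectors satisfy $\|N-N'\|_1\le\|N-N'\|_2^2$, and each coordinate of $w$ varies by at most $2$. Thus (4) implies

$$
\|w(N)-w(N')\|_2^2\le2L\sqrt{d/n}\,\|N-N'\|_2^2 .
$$

Define

$$
\beta=\big(8L\sqrt{d/n}\big)^{-1/2},\qquad\theta_N=\big(N/2,\ \beta w(N)\big),\qquad Q(a,b)=\tfrac12\|a\|_2^2-\tfrac12\|b\|_2^2 .
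$$

The previous inequality says that $Q(\theta_N-\theta_{N'})\ge0$. The function $\lambda_N(\theta)=Q(\theta)-Q(\theta-\theta_N)$ is affine, with gradient $(N/2,-\beta w(N))$. Hence

$$
\Omega(\theta)=\tfrac12\|\theta\|_2^2+\max_{N\in\mathcal Z}\lambda_N(\theta)
$$

is $1$-strongly convex. At $\theta_N$ the maximum is attained by $N$, because

$$
\lambda_N(\theta_N)-\lambda_{N'}(\theta_N)=Q(\theta_N-\theta_{N'})\ge0 .
$$

It follows that $\theta_N+(N/2,-\beta w(N))=(N,0)$ is a subgradient of $\Omega$ at $\theta_N$.

Let $\ell(\theta,z)=-y\,a_j$ if $x=x_j$ for some $j\ge1$, and $\ell(\theta,z)=0$ otherwise. This loss is linear and $1$-Lipschitz, and its sum over $D$ is $-N^\top a$. The unique minimizer in (2) is therefore $\theta_N$.

On the support, the scores of $\theta_N$ are those of $w(N)$ multiplied by $\beta$. The predictions, and hence the second property of Theorem 3.1, are unchanged. On the event $\mathcal G$, with $\Delta=2$,

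$$
|\alpha(h,z)|\ge\frac\beta{\sqrt{H+2}}\ge\frac{\Delta\,(n/p)^{1/4}}{\psi(p)} .
$$

If $(n/p)^{1/4}\ge m\,\psi(n)^2$, this is at least $\sigma\log n$, and the argument of Appendix A.3 applies. ∎
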